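# Clusters Are the Only Curse: Diffusion Models See Every Distribution as a Union of Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for diffusion models need a number of samples exponential in the intrinsic dimension $d$. Wang et al. obtained a bound linear in $d$ by assuming that the data are a mixture of Gaussians on orthogonal subspaces, and that the denoiser reads the component label from the clean sample. We prove that a nonlinear form of this picture holds for every distribution. At any noise level, the noisy data are an exact mixture of log-Sobolev distributions with nearly the same score as the whole. It follows that the clean data are nearly a mixture of Lipschitz images of Gaussians, with dimension-free constants, and that revealing the component label barely lowers the training loss at low noise. We then show that one quantity, the number $K$ of separated clusters sharing the data's denoiser, governs the sample complexity. At fixed relative Wasserstein accuracy and for subexponential $K$, minimizing a penalized diffusion loss learns the distribution from $K\,\mathrm{poly}(d)$ samples in any ambient dimension. Conversely, $\Omega(K)$ samples are necessary even when the low-noise denoiser is known.

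## 1 Introduction

Diffusion models generate data by learning to remove Gaussian noise. Their sample complexity adapts to the intrinsic dimension $d$, but the general bounds have the form $\varepsilon^{-\Theta(d)}$ [TY24, CBB26, WC26]. Even a fixed relative accuracy then costs exponentially many samples. Known polynomial bounds assume a parametric model [YLJ+26] or strong regularity of the density [Bal26].

Wang et al. [WZZ+24] proposed that diffusion models avoid this cost by clustering. They modeled the data as a mixture of low-rank Gaussians (MoLRG) on orthogonal subspaces. They also replaced the softmax gate of the optimal denoiser by a hard gate that reads the clean sample. Training then becomes subspace clustering, and a sample size linear in $d$ suffices. They left open what happens for nonlinear manifolds and without the hard gate. We ask the question behind both:

> *Is clustering what makes distributions learnable in general, or is it special to Gaussian mixtures?*

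### 1.1 Our Contributions

We show that it is general. Our only assumption is that the support is bounded and has $d$-dimensional covering numbers.

- *The hard-gated mixture model holds for every distribution.* The data can always be labeled so that the classes are close to Lipschitz images of Gaussians, while the label gives the low-noise denoiser almost no advantage (Theorems 1 and 2).
- *The number of clusters determines the sample complexity.* We define this number $K$ from the denoiser, without reference to a model. The sample complexity of learning the distributions that share the denoiser lies between $\Omega(K)$ and $K\,\mathrm{poly}(d)$ (Theorems 3 and 4).

These results are statistical. The training problem we analyze is not computationally efficient, and the degree of the polynomial grows rapidly with the accuracy.

### 1.2 Notation and Organization

**Notation.** We write $W_1,W_2$ for Wasserstein distances, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Fisher informations are $\mathrm{FI}(q)=\mathbb E_q\|\nabla\log q\|^2$ and $\mathrm{FI}(q\|p)=\mathbb E_q\|\nabla\log(q/p)\|^2$. The image of $\mu$ under $G$ is $G_\#\mu$. The letter $C$ denotes absolute constants that may change from line to line. A distribution $\mu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\kappa)$ if
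$$\mathrm{Ent}_\mu(g):=\mathbb E_\mu\Big[g\log\frac{g}{\mathbb E_\mu g}\Big]\le\frac\kappa2\,\mathbb E_\mu\frac{\|\nabla g\|^2}{g}$$
for all smooth $g>0$ with $g$, $1/g$ and $\nabla g$ bounded.

**Organization.** Section 2 gives the setup, Section 3 the results, Section 4 related work and Section 5 open questions. The proofs are in the appendices.

## 2 Problem Setup

### 2.1 Preliminaries on Score-Based Diffusion Models

We index the forward process by its noise variance: $x_u=x_0+\sqrt u\,\xi$ with $\xi\sim\mathcal N(0,I_n)$. If $x_0\sim p$, then $p_u$ is the law of $x_u$. The optimal denoiser is
$$D_p(y,u)=\mathbb E[x_0\mid x_u=y]=y+u\nabla\log p_u(y).$$
The reverse process driven by $D_\nu$ generates $\nu$.

With the likelihood weighting and a cutoff $\tau>0$, the training loss of $D_\nu$ at a sample $x$ is
$$\ell_\nu(x):=\int_\tau^\infty\mathbb E\|D_\nu(x+\sqrt u\,\xi,u)-x\|^2\frac{du}{2u^2}=\mathrm{KL}\big(\mathcal N(x,\tau I)\,\|\,\nu_\tau\big).\tag{1}$$
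The excess loss of $D_p$ on data $x_0\sim q$, over the noise levels below $t$, is
$$\mathcal E_t(q\|p):=\int_0^t\mathbb E\big[\|D_p(x_u,u)-x_0\|^2-\|D_q(x_u,u)-x_0\|^2\big]\frac{du}{2u^2}=\mathrm{KL}(q\|p)-\mathrm{KL}(q_t\|p_t).\tag{2}$$
Both equalities are de Bruijn's identity; see [Ver10]. If $q=\mathbb E\,q^Z$ is a mixture with label $Z$, the definition gives
$$\mathbb E\,\mathcal E_t(q^Z\|p)=\mathbb E\,\mathcal E_t(q^Z\|q)+\mathcal E_t(q\|p).\tag{3}$$
The first term on the right is the loss saved by a hard gate that tells the denoiser the label $Z$.

### 2.2 Low-Dimensional Distributions and Their Clusters

Let $d\ge2$ be an integer and $B=\{x\in\mathbb R^n:\|x\|\le\sqrt d\}$.

**Definition 1.** A distribution has *intrinsic dimension at most $d$* if its support lies in $B$ and, for every $r\in(0,1]$, is covered by at most $(10/r)^d$ balls of radius $r\sqrt d$. An *$L$-generator* is a distribution $G_\#\mathcal N(0,I_M)$ with $M\le Ld$ and $G:\mathbb R^M\to B$ an $L$-Lipschitz map.

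A rank-$d$ standard Gaussian has norm about $\sqrt d$, so an error $\varepsilon\sqrt d$ is a relative error $\varepsilon$. Generators are the nonlinear analogue of low-rank Gaussians. We informally call their supports manifolds, although $G$ need not be injective.

**Definition 2 (Cluster number).** Let $\mathcal S_{t,\eta}(p)$ be the set of distributions $q$ on the support of $p$ with $\mathcal E_t(q\|p)\le\eta d$. The *cluster number* $K(p;\varepsilon,t,\eta)$ is the largest $K$ for which there are $q^1,\dots,q^K\in\mathcal S_{t,\eta}(p)$ and sets $A_1,\dots,A_K$ at pairwise distance at least $\varepsilon\sqrt d$ with $q^k(A_k)\ge0.9$.

Thus $\mathcal S_{t,\eta}(p)$ consists of the distributions for which the low-noise denoiser of $p$ is nearly optimal. It contains $p$, and it is convex by (3). On mixture models the cluster number behaves as expected.

**Proposition 1.** Let $p$ be a mixture of $K$ distributions on $B$ satisfying $\mathrm{LSI}(1)$. If $t\le1$ and $\eta\le\varepsilon^2t/120$, then $K(p;\varepsilon,t,\eta)\le K$.

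This covers every MoLRG with covariances at most $I$, projected onto $B$. The means, weights and angles between subspaces are arbitrary.

### 2.3 Network Parameterization

For a finitely supported $\nu$, the denoiser is a softmax-gated network:
$$D_\nu(y,u)=\sum_a\operatorname{softmax}_a\Big(\log\nu(a)-\frac{\|y-a\|^2}{2u}\Big)\,a .$$
From the first $N_1$ training samples we build a finite list $\Lambda_0$ of such models. They are quantized mixtures of $K$ polynomial images of Gaussians, each lying in the span of a few samples. Appendix B.4 gives the construction.

We also let the gate biases be adjusted. For a model $\nu$ and $\nu'\in\Lambda_0$, fix a 1-Lipschitz $f$ with $f(0)=0$ and $\mathbb E_{\nu'}f-\mathbb E_\nu f=W_1(\nu,\nu')$. Define
$$\nu\oplus\nu'\propto e^{\varepsilon f/\sqrt d}\,\nu,\qquad\Lambda_{m+1}=\{\nu\oplus\nu':\nu\in\Lambda_m,\ \nu'\in\Lambda_0\}.$$
With $\tau=\varepsilon^2/\log(10/\varepsilon)$, training solves
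$$\min_{m\ge0,\ \nu\in\Lambda_m}\ \frac1{N-N_1}\sum_{i>N_1}\ell_\nu(x^{(i)})+\varepsilon^2m.\tag{4}$$
This gate sees only the noisy input, and training uses no labels.

## 3 Sample Complexity Analysis for Arbitrary Distributions

> - Every distribution is nearly a hard-gated mixture of generators.
> - Up to a polynomial in $d$, the sample complexity is the cluster number.

### 3.1 A Warm-Up Study: A Single Noise Level

**Theorem 1.** Let $p$ be any distribution on $\mathbb R^n$ with finite fourth moment, and let $\kappa>t>0$. There is a mixture representation $p_t=\mathbb E\,P^Z$ in which almost every $P^Z$ satisfies $\mathrm{LSI}(\kappa)$ and
$$\Delta:=\mathbb E\,\mathrm{FI}(P^Z\|p_t)\le\frac{2\,I(x_0;x_t)}{\kappa-t}.$$

The proof is in Appendix B.1. We choose the mixture that best trades the information in the label against the change in the score. A piece that violated the log-Sobolev inequality could be split to improve the trade.

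- *The ambient dimension plays no role.* Under Definition 1, $I(x_0;x_t)\le d\log(17/\sqrt t)$ for $t\le1$; see (7).
- *The bound is sharp up to a logarithm.* Let $p$ be a rank-$d$ standard Gaussian and $2t\le\kappa\le1/2$. A piece satisfying $\mathrm{LSI}(\kappa)$ has covariance at most $\kappa I$. The Cramér–Rao inequality therefore forces $\Delta\ge d/\kappa-d\ge d/(2\kappa)$. The theorem gives $\Delta\le(2d/\kappa)\log(1+1/t)$.

### 3.2 Every Distribution Is a Hard-Gated Mixture of Generators

Put $t_*(r)=10^{-5}r^2/\log(1/r)$.

**Theorem 2.** For $r,\eta\in(0,1/2]$ there is $L\le\exp((r\eta)^{-C})$ with the following property. Every $p$ of intrinsic dimension at most $d$ has a mixture representation $p=\mathbb E\,p^Z$ such that

1. $\mathbb E\,\mathcal E_t(p^Z\|p)\le\eta d$ for all $t\le t_*(r)$;
2. there are $L$-generators $\nu^z$ with $\mathbb E\,W_2^2(p^Z,\nu^Z)\le r^2d$.

The proof is in Appendix B.2.

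- *The two conclusions pull in opposite directions.* A constant label satisfies the first. The label $Z=x_0$, which corresponds to memorization, satisfies the second. The theorem finds classes that are simple and yet reveal little beyond what the noisy input already shows.
- *Relation to the MoLRG assumptions.* The first conclusion justifies a randomized version of the hard gate of [WZZ+24] at low noise. The second replaces their subspaces by manifolds. What remains a real assumption about the data is the number of components.

### 3.3 The Cluster Number Determines the Sample Complexity

**Theorem 3.** For $\varepsilon,\eta\in(0,1/2]$ there is $c\le\exp((\varepsilon\eta)^{-C})$ with the following property. Let $p$ have intrinsic dimension at most $d$, and let $t\le t_*(\varepsilon^2/10)$. Suppose that $K\ge K(p;\varepsilon,t,\eta)$ and $100K\le e^{d/c}$. Then for every $q\in\mathcal S_{t,\varepsilon^2\eta}(p)$, and in particular for $q=p$:

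1. $q$ is within $W_2$-distance $12\varepsilon\sqrt d$ of a mixture of $K$ $c$-generators.
2. Given $N\ge Kd^{\,c}$ independent samples from $q$, with probability at least $0.99$ every minimizer $\hat\nu$ of (4) satisfies $W_1(\hat\nu,q)\le C\varepsilon\sqrt d$.

Problem (4) depends only on the samples and on $K,d,\varepsilon,\eta$. The next theorem shows that both factors in $Kd^{\,c}$ are needed.

**Theorem 4.**

1. Fix $p,\varepsilon,t,\eta$. Suppose an estimator, which may know $p$, has $W_1$-error at most $\varepsilon\sqrt d/6$ with probability above $1/2$ for every $q\in\mathcal S_{t,\eta}(p)$. Then it uses at least $(K(p;\varepsilon,t,\eta)-1)/4$ samples.
2. Let $j=\lfloor1/(100\varepsilon^2)\rfloor\in[1,d]$ and $K\le2^d$, and let $n$ be large enough. Consider the mixtures of $K$ distributions satisfying $\mathrm{LSI}(1)$ that have intrinsic dimension at most $d$. An estimator with $W_1$-error at most $\varepsilon\sqrt d$ with probability $0.99$ on all of them uses more than $K(d/j)^j$ samples.

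**Corollary 1.** For each $d$, let $p^{(d)}$ have intrinsic dimension at most $d$, in any ambient dimension. The following are equivalent.

- (a) For all $\varepsilon,t>0$ there is $\eta>0$ such that $K(p^{(d)};\varepsilon,t,\eta)$ is polynomially bounded in $d$.
- (b) For all $\varepsilon,t>0$ there is $\eta>0$ such that, for large $d$, Problem (4) with suitable parameters learns every member of $\mathcal S_{t,\eta}(p^{(d)})$ from $\mathrm{poly}(d)$ samples, to $W_1$-error $\varepsilon\sqrt d$ with probability $0.99$.
- (c) Statement (b) holds for some estimator that knows $p^{(d)}$.

The proofs are in Appendices B.3–B.5.

- *The geometry costs only a polynomial factor.* An estimator that knows $p$ knows the support and the denoiser. By Corollary 1, this knowledge never turns a superpolynomial sample size into a polynomial one.
- *Linearity in $d$ is special to flat components.* Theorem 4(2) shows that for curved components the exponent must grow with the accuracy, even when $K=1$.
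- *The scope of the converse.* Theorem 4(1) concerns the class sharing a given denoiser. A distribution with exponentially many clusters may still be learnable from further prior information, such as an algebraic rule generating the clusters.

## 4 Discussion on Related Results

**Diffusion models for low-dimensional distributions.** The rates in [TY24, CBB26, WC26] treat $d$ as fixed and let the error vanish. We fix the relative error and let $d$ grow. The works [WZZ+24, YLJ+26] avoid exponential rates for Gaussian mixtures on subspaces. On MoLRG itself, the dependence on $d$ in [WZZ+24] is much better than ours.

**Nonparametric bounds polynomial in the dimension.** The closest work is by Baliga [Bal26]. He obtains polynomial sample complexity at fixed relative accuracy, with sharp exponents, when the log-density has bounded Hessian and all posterior covariances are bounded. He also constructs a family that shares one score but needs exponentially many samples, because it has exponentially many separated bumps. Theorem 3 needs neither regularity condition, and shows that separated clusters are the only obstruction. Bizeul and Klartag [BK25] use Hermite truncation for Lipschitz regression, as we do for generators. Koehler, Lee and Vuong [KLV24] show that few samples suffice for a mixture of well-connected components when an accurate score is supplied.

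**Decompositions of measures.** Theorem 1 is an analogue of the expander decomposition of a graph [KVV04]. Its closest precedent is Austin's decomposition of measures on product spaces into approximately concentrated pieces [Aus18], which also splits a piece whenever a functional improves. Optimizing over all mixtures is the convex envelope method of [GN14]. Eldan [Eld20] controls the covariances of the pieces at a small cost in entropy. Here the entropy cost may be large. We keep the change in the score small instead, and obtain an exact log-Sobolev inequality.

**Other ingredients.** The set $\mathcal S_{t,\eta}(p)$ resembles the locally stationary distributions of [LMR+24]. Our list $\Lambda_0$ uses sample compression as in [ABH+20]. The operation $\oplus$ adapts the argument that loss minimizers are calibrated against simple tests [BGH+24].

## 5 Conclusion & Future Directions

We showed that a hard-gated union of manifolds approximates every low-dimensional distribution at low noise. We also showed that the cluster number determines the sample complexity up to a polynomial in the intrinsic dimension.

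Three questions remain. First, our exponent $\exp(\mathrm{poly}(1/(\varepsilon\eta)))$ is far above the lower bound $\Omega(\varepsilon^{-2})$. Second, the networks in (4) are designed for the analysis, and we prove nothing about gradient descent or U-Nets. Third, clusters merge as the noise grows, and this hierarchy may explain when exponentially many of them can be learned together.

---

Appendices A and B prove the results of Sections 2 and 3. Appendix C states the standard facts (F1)–(F5) and proves the auxiliary Proposition 2.

## A Proofs in Section 2

**Proof of Proposition 1.** Write $p=\sum_j\pi_j\mu^j$ and let $q\in\mathcal S_{t,\eta}(p)$. Draw $x_0\sim q$, and then a label from its posterior under $p$. This writes $q=\sum_jw_j\tilde q^j$ with
$$\mathrm{KL}(q\|p)=\mathrm{KL}(w\|\pi)+S,\qquad S:=\sum_jw_j\mathrm{KL}(\tilde q^j\|\mu^j).$$
Data processing and (10) give $\mathrm{KL}(q_t\|p_t)\le\mathrm{KL}(w\|\pi)+S/(1+t)$. Hence $S\le2\eta d/t$. Talagrand's inequality then gives $W_2^2(q,\sum_jw_j\mu^j)\le4\eta d/t\le\varepsilon^2d/30$.

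If $q(A)\ge0.9$, Markov's inequality shows that some $\mu^j$ gives mass at least $0.6$ to the $\varepsilon\sqrt d/3$-neighborhood of $A$. For the sets in Definition 2 these neighborhoods are disjoint, so each $j$ serves at most one of them. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Let $\gamma=\mathcal N(0,tI_n)$. On the space $\mathcal P_2$ of distributions with finite second moment, with the metric $W_2$, define
$$\mathcal F(P)=\mathrm{FI}(P\|\gamma)-\frac2\kappa\mathrm{KL}(P\|\gamma),$$
and set $\mathcal F=\infty$ when the Fisher information is infinite. The Gaussian log-Sobolev inequality gives $\mathcal F(P)\ge(1-t/\kappa)\mathrm{FI}(P\|\gamma)\ge0$. Also $\mathrm{FI}(p_t\|\gamma)\le\mathbb E\|x_0\|^2/t^2$, because $\nabla\log(p_t/\gamma)=D_p(\cdot,t)/t$.

**Step 1: an optimal mixture exists.** Suppose $P_k\to P$ in $W_2$ with $\mathcal F(P_k)$ bounded. Then $\mathrm{FI}(P_k\|\gamma)$ is bounded, so (F3) gives $\limsup_k\mathrm{KL}(P_k\|\gamma)\le\mathrm{KL}(P\|\gamma)$. Fisher information is lower semicontinuous, and therefore so is $\mathcal F$.

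Let $\Pi$ be the set of probability measures $\pi$ on $\mathcal P_2$ with $\int P\,d\pi=p_t$. It is weakly closed. It is also tight, because $\int\mathbb E_P\|y\|^4d\pi$ is a finite constant and sublevel sets of the fourth moment are $W_2$-compact. Hence $\int\mathcal F\,d\pi$ attains a finite minimum at some $\pi^*\in\Pi$.

**Step 2: its pieces satisfy $\mathrm{LSI}(\kappa)$.** Let $g$ be a test function with $g\le1/2$. Split $P$ into the normalizations of $gP$ and $(1-g)P$, weighted by their masses. Expanding the definitions shows that the average of $\mathcal F$ changes by
$$\mathbb E_P\frac{\|\nabla g\|^2}{g(1-g)}-\frac2\kappa\big(\mathrm{Ent}_P(g)+\mathrm{Ent}_P(1-g)\big).$$
This is nonnegative for $\pi^*$-almost every $P$. Otherwise, splitting the $P$ for which it is negative would improve $\pi^*$.

For any test function $g$, apply this to $g/k$ with $k$ a large integer. Drop the nonnegative term $\mathrm{Ent}_P(1-g/k)$, multiply by $k$, and let $k\to\infty$. We obtain $\mathrm{Ent}_P(g)\le\frac\kappa2\mathbb E_P[\|\nabla g\|^2/g]$ almost surely.

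This holds simultaneously for all $g=a+g_0$, where $a>0$ is rational and $g_0$ ranges over a countable $C^1$-dense set of nonnegative functions in $C_c^\infty$. It extends to all test functions by cutoff and dominated convergence.

**Step 3: the score changes little.** Write the optimal mixture as $p_t=\mathbb E\,P^Z$. Draw $Y\sim P^Z$. Then draw $X$ from the law of $x_0$ given $x_t=Y$, conditionally independently of $Z$. Thus $(X,Y)$ has the law of $(x_0,x_t)$.

Comparing $\pi^*$ with the trivial mixture and using (F4) gives $\Delta\le\frac2\kappa I(Z;Y)$. Both sides are finite.

Given $X=x$ and $Z=z$, the density of $Y$ relative to $\mathcal N(x,tI)$ is proportional to $P^z/p_t$. The corresponding relative Fisher information has mean $\Delta$. The Gaussian log-Sobolev inequality therefore gives
$$I(Z;Y\mid X)\le t\Delta/2.\tag{5}$$
Since $Z-Y-X$ is a Markov chain,
$$I(Z;Y)=I(Z;X)+I(Z;Y\mid X)\le I(X;Y)+t\Delta/2.\tag{6}$$
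Hence $\kappa\Delta\le2I(X;Y)+t\Delta$. ∎

### B.2 Proof of Theorem 2

Since $\mathcal E_t$ increases with $t$, we may take $t=t_*(r)$. Conditioning on the nearest center of a cover of radius $s\sqrt d$ gives
$$I(x_0;x_u)\le d\log(10/s)+s^2d/(2u).\tag{7}$$
In particular $I(x_0;x_t)\le d\log(17/\sqrt t)$. Apply Theorem 1 with $\kappa=8\eta^{-2}\log(17/\sqrt t)$, so that $\Delta\le\eta^2d/2$. Keep $X,Y,Z,\gamma$ from its proof, and let $p^z$ be the law of $X$ given $Z=z$.

**Step 1: the gate saves little.** Let $Y'=X+\sqrt t\,\xi'$ with fresh noise, so that $Y'$ has law $(p^z)_t$ given $Z=z$. Talagrand's inequality for $\mathcal N(X,tI)$, convexity of $W_2^2$, and (5) give
$$\mathbb E\,W_2^2\big(P^Z,(p^Z)_t\big)\le2t\,I(Z;Y\mid X)\le t^2\Delta.$$
By (F4), $\mathbb E\,\mathrm{FI}(P^Z\|\gamma)\le d/t^2+\Delta$. The variables $Y$ and $Y'$ have the same law, and $I(Z;X)\le I(Z;Y)$. Using (2), (F3) and Cauchy–Schwarz,
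$$\begin{aligned}\mathbb E\,\mathcal E_t(p^Z\|p)&=I(Z;X)-I(Z;Y')\le I(Z;Y)-I(Z;Y')\\&=\mathbb E\big[\mathrm{KL}(P^Z\|\gamma)-\mathrm{KL}((p^Z)_t\|\gamma)\big]\le\sqrt{\Delta(d+t^2\Delta)}\le\eta d.\end{aligned}$$

**Step 2: a Lipschitz autoencoder.** Put $s=r/7$ and $H=d\log(20/s)$. The choice of $t$ ensures $12\sqrt{tH}\le s\sqrt d$. Let $\mathcal A$ be a maximal subset of the support with pairwise distances above $s\sqrt d$. Then $|\mathcal A|\le e^H$, and every point of the support is within $s\sqrt d$ of $\mathcal A$. Define
$$\Xi=\{\xi:\ |\langle\xi,a-a'\rangle|\le3\sqrt H\,\|a-a'\|\text{ for all }a,a'\in\mathcal A\}.$$
A union bound gives $\mathbb P(\xi\notin\Xi)\le e^{2H-9H/2}\le s^2$. For $a\ne a'$ and $\xi,\xi'\in\Xi$, projecting onto $a-a'$ gives
$$\|(a+\sqrt t\,\xi)-(a'+\sqrt t\,\xi')\|\ge\|a-a'\|-6\sqrt{tH}\ge\tfrac12\|a-a'\|.$$

Take the Johnson–Lindenstrauss map $S:\mathbb R^n\to\mathbb R^m$ of (F5) for $\mathcal A$, with $d\le m\le CH$. The map $a+\sqrt t\,\xi\mapsto Sa$, for $\xi\in\Xi$, is well defined and 2-Lipschitz. So is the map $Sa\mapsto a$. By Kirszbraun's theorem and projection onto $B$, they extend to 2-Lipschitz maps $\mathrm{Enc}:\mathbb R^n\to\mathbb R^m$ and $\mathrm{Dec}:\mathbb R^m\to B$.

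The error $\|\mathrm{Dec}(\mathrm{Enc}(Y))-X\|$ is at most $5s\sqrt d$ when the noise lies in $\Xi$, and at most $2\sqrt d$ always. Its $L^2$ norm is therefore at most $6s\sqrt d$.

**Step 3: generators.** The distribution $\mathrm{Enc}_\#P^z$ on $\mathbb R^m$ satisfies $\mathrm{LSI}(4\kappa)$. Rescale it and apply Proposition 2 with $\alpha=s\sqrt{d/(16\kappa m)}$. This gives a Lipschitz image of a Gaussian within $W_2$-distance $s\sqrt d/2$ of it. Let $\nu^z$ be the image of that distribution under $\mathrm{Dec}$. The choice can be made measurably in $z$, since $\mathcal P_2$ is separable.

As $1/\alpha\le(r\eta)^{-C}$, each $\nu^z$ is an $L$-generator. The triangle inequality gives $(\mathbb E\,W_2^2(p^Z,\nu^Z))^{1/2}\le7s\sqrt d=r\sqrt d$. ∎

### B.3 Proof of Theorem 3(1)

Apply Theorem 2 to $q$ with parameters $\varepsilon^2/10$ and $\varepsilon^2\eta$. Take $c\ge2L^2/\varepsilon^2$. The hypothesis on $K$ then gives
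$$2Ke^{-\varepsilon^2d/(2L^2)}\le0.02,\qquad3L\le\varepsilon\sqrt d.\tag{8}$$
Call $z$ *good* if $q^z\in\mathcal S_{t,\eta}(p)$ and $W_2(q^z,\nu^z)\le\varepsilon\sqrt d/10$. By (3), $\mathbb E\,\mathcal E_t(q^Z\|p)\le2\varepsilon^2\eta d$. By Markov's inequality, $Z$ is good with probability at least $1-3\varepsilon^2$.

Suppose that $K+1$ good labels, renamed $1,\dots,K+1$, have $W_1(\nu^k,\nu^l)>5\varepsilon\sqrt d$ for all $k\ne l$. Choose 1-Lipschitz functions $f_{kl}=-f_{lk}$ witnessing these distances, and put
$$A_k=\{x:\ |f_{kl}(x)-\mathbb E_{\nu^k}f_{kl}|\le2\varepsilon\sqrt d\text{ for all }l\ne k\}.$$
These sets are at pairwise distance at least $\varepsilon\sqrt d$. By Gaussian concentration and (8), a sample of $\nu^k$ satisfies all the inequalities with $\varepsilon$ in place of $2\varepsilon$ with probability at least $0.98$. An optimally coupled sample of $q^k$ is within $\varepsilon\sqrt d$ of it with probability at least $0.99$. Hence $q^k(A_k)\ge0.9$, which contradicts $K\ge K(p;\varepsilon,t,\eta)$.

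A maximal separated family therefore has at most $K$ members. Every good $\nu^z$ is within $W_1$-distance $5\varepsilon\sqrt d$ of one of them.

Two $L$-generators satisfy $W_2\le2W_1+3L$. To see this, condition a $W_1$-optimal coupling on the distance being at most $2W_1$. Each conditioned marginal has density at most 2, so Talagrand's inequality places it within $L\sqrt{2\log2}$ of the original.

Send each good label to a nearest member of the family, and each other label to any member. By (8), the resulting mixture has squared $W_2$-distance to $q$ at most $(11.1\varepsilon)^2d+3\varepsilon^2\cdot4d\le144\varepsilon^2d$. ∎

### B.4 Proof of Theorem 3(2)

**Step 1: the list $\Lambda_0$.** Let $L$ be as in B.3 and $M=\lfloor Ld\rfloor$. Let $\Phi:\mathbb R^M\to\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $j=\lceil L^3/\varepsilon^2\rceil$, so that $D\le(M+1)^j$. Put
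$$s=\lceil D/\varepsilon^2\rceil,\qquad N_1=\lceil4Ks/\varepsilon^2\rceil,\qquad H=d\log(10/\varepsilon).$$
For each $s$-tuple among the first $N_1$ samples, consider the $n\times D$ matrices with columns in its span and Frobenius norm at most $\sqrt d$. Take an $\varepsilon\sqrt d$-net of this set, of size at most $(3/\varepsilon)^{sD}$.

Form all mixtures of $K$ laws $(A\Phi)_\#\mathcal N(0,I_M)$, with $A$ in these nets and weights that are multiples of $1/\lceil K/\varepsilon^2\rceil$. Replace each mixture by a $W_2$-nearest distribution with at most $e^H$ atoms in $B$. The result is $\Lambda_0$, and
$$\log|\Lambda_0|\le K\big(s\log N_1+sD\log(3/\varepsilon)+\log(3K/\varepsilon^2)\big).\tag{9}$$

**Step 2: the list contains a good model.** By B.3, each sample $x$ can be coupled with a label $k\sim\pi$ and a latent $z\sim\mathcal N(0,I_M)$ independent of $k$, so that $\mathbb E\|x-G_k(z)\|^2\le144\varepsilon^2d$. Here the $G_k$ are $L$-Lipschitz.

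Let $A_k=\mathbb E[x\Phi(z)^T\mid k]$, so that $\|A_k\|_F^2\le d$. Given $k$, the vector $A_k\Phi(z)$ is the best approximation of $x$ by a polynomial in $z$ of degree $j$. Thus (F5) gives $\mathbb E\|x-A_k\Phi(z)\|^2\le169\varepsilon^2d$.

Condition on the labels of the first $N_1$ samples. If label $k$ occurs at least $s$ times, average $x\Phi(z)^T$ over its first $s$ occurrences. This estimates $A_k$ with mean squared error at most $dD/s\le\varepsilon^2d$. The projection of the columns of $A_k$ onto the span of those samples does at least as well, and it is within $\varepsilon\sqrt d$ of a net point.

If label $k$ occurs fewer than $s$ times, use a net point nearest to zero. When $\pi_k\ge2s/N_1$, Chebyshev's inequality bounds the probability of this case by $4/(N_1\pi_k)$. The expected total weight of such labels is therefore at most $4Ks/N_1\le\varepsilon^2$.

Rounding the weights costs at most $4\varepsilon^2d$ in $W_2^2$. Also, $q$ is within $\varepsilon\sqrt d$ of a distribution with at most $e^H$ atoms in $B$, so quantization increases the error by only a constant factor plus $\varepsilon\sqrt d$. By Markov's inequality, with probability at least $0.995$ some $\nu^\circ\in\Lambda_0$ has $W_2(\nu^\circ,q)\le C\varepsilon\sqrt d$.

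**Step 3: uniform convergence.** All models are supported in $B$, so $0\le\ell_\nu\le2d/\tau$ on $B$. Every minimizer of (4) thus has $m\le m_0:=\lceil2d/(\tau\varepsilon^2)\rceil$.

Let $\mathcal L(\nu)=\mathbb E_q\ell_\nu$. Suppose that
$$N-N_1\ge C(d/\tau)^2\varepsilon^{-4}m_0\log(2|\Lambda_0|).$$
By (9) and $\log K\le d$, this holds when $N\ge Kd^{\,c}$, for $c$ as in the theorem. By Hoeffding's inequality, with probability at least $0.995$ the empirical loss is then within $\varepsilon^2$ of $\mathcal L$ on $\Lambda_0,\dots,\Lambda_{m_0+1}$.

On this event, every minimizer $\hat\nu$ satisfies
$$\mathcal L(\hat\nu)\le\mathcal L(\nu^\circ)+2\varepsilon^2,\qquad\mathcal L(\hat\nu)\le\mathcal L(\hat\nu\oplus\nu^\circ)+3\varepsilon^2.$$
Now $\mathcal L(\nu^\circ)=I(x_0;x_\tau)+\mathrm{KL}(q_\tau\|\nu^\circ_\tau)$. By (7), (F2) and $\varepsilon^2d/\tau=H$, we get $\mathcal L(\hat\nu)\le CH$.

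**Step 4: posterior samples stay near the data.** Let $X\sim q$ and $Y=X+\sqrt\tau\,\xi$. Draw $X'$ from the posterior of $\hat\nu$ given $Y$, and put $e^2=\mathbb E\|X-X'\|^2/\tau$. The ratio of $\hat\nu_\tau(Y)$ to the density of $\mathcal N(X,\tau I)$ at $Y$ is $\int\exp(\psi)\,d\hat\nu$, where
$$\psi(x')=-\frac{\|x'-X\|^2}{2\tau}+\frac{\langle\xi,x'-X\rangle}{\sqrt\tau}.$$
By the Gibbs variational formula, the logarithm of this ratio is at most the posterior mean of $\psi$. Hence
$$e^2/2\le\mathcal L(\hat\nu)+\mathbb E\langle\xi,X'-X\rangle/\sqrt\tau .$$
A standard Gaussian satisfies $\|\mathbb E[\xi\mid E]\|^2\le2\log(1/\mathbb P(E))$ for every event $E$. Since $X'$ takes at most $\exp(H)$ values, $\mathbb E\|\mathbb E[\xi\mid X,X']\|^2\le2H$. It follows that $e^2/2\le CH+e\sqrt{2H}$. Therefore $\mathbb E\|X-X'\|^2\le C\tau H=C\varepsilon^2d$.

**Step 5: the minimizer is accurate.** Let $f$ be the function defining $\hat\nu\oplus\nu^\circ$ and put $g=\varepsilon f/\sqrt d$, so that $|g|\le\varepsilon$ on $B$. By Jensen's inequality and Hoeffding's lemma,
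$$\begin{aligned}-3\varepsilon^2\le\mathcal L(\hat\nu\oplus\nu^\circ)-\mathcal L(\hat\nu)&=\log\mathbb E_{\hat\nu}\exp(g)-\mathbb E\log\mathbb E[\exp(g(X'))\mid Y]\\&\le\mathbb E_{\hat\nu}g+\varepsilon^2/2-\mathbb E\,g(X').\end{aligned}$$
Thus $\mathbb Ef(X')-\mathbb E_{\hat\nu}f\le3.5\,\varepsilon\sqrt d$. Steps 2 and 4 give $\mathbb E_{\nu^\circ}f-\mathbb Ef(X')\le C\varepsilon\sqrt d$. Adding these bounds gives $W_1(\hat\nu,\nu^\circ)\le C\varepsilon\sqrt d$, and so $W_1(\hat\nu,q)\le C\varepsilon\sqrt d$. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

**Theorem 4(1).** Take $q^k,A_k$ from Definition 2, and let $J=\lfloor K(p;\varepsilon,t,\eta)/2\rfloor$. We may assume $J\ge1$. For uniform $\sigma\in\{0,1\}^J$, put $q^\sigma=J^{-1}\sum_{i\le J}q^{2i-\sigma_i}$. This lies in $\mathcal S_{t,\eta}(p)$ by convexity.

Reveal the index $i$ of each sample. If $N\le J/2$, at least half the indices are unseen. Let $\sigma'$ be $\sigma$ with all unseen bits flipped. Then $\sigma$ and $\sigma'$ are equally likely given the observations.

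The union of the sets $A_{2i-\sigma_i}$ over unseen $i$ has $q^\sigma$-mass at least $0.45$. At least $0.9$ of the mass of $q^{\sigma'}$ lies at distance at least $\varepsilon\sqrt d$ from this union. Hence $W_1(q^\sigma,q^{\sigma'})\ge0.35\,\varepsilon\sqrt d$. No estimate is within $\varepsilon\sqrt d/6$ of both, so the average success probability is at most $1/2$.

**Theorem 4(2).** There are $D=2^j\binom dj$ vectors $w\in\{0,\pm1\}^d$ with exactly $j$ nonzero entries. Keep one from each pair $\pm w$, and define
$$T(\theta)=\sqrt{2d/(jD)}\,\big(\cos\langle w,\theta\rangle,\ \sin\langle w,\theta\rangle\big)_w\in\mathbb R^D,\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^d.$$
Direct calculation gives $\|T\|^2=d/j$ and $\|\nabla T\,v\|=\|v\|$. For uniform $\theta$, we also have $\mathbb E\,TT^T=\frac d{jD}I$. By (F1), the law of $T(\theta)$ satisfies $\mathrm{LSI}(1)$.

Let $\lambda$ be the equal mixture of $K$ copies of this law in orthogonal blocks of $\mathbb R^{D'}$, where $D'=KD$. Its support is covered by $K\lceil\pi/r\rceil^d\le(10/r)^d$ balls of radius $r\sqrt d$.

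Let $n\ge2D'$, and let $U\in\mathbb R^{n\times D'}$ be a uniformly random matrix with orthonormal columns. The samples are $Ua_i$ with $a_i\sim\lambda$. Suppose $N\le D'/2$, and let $v\le N$ be the dimension of the span of the $a_i$. Let $U'$ be a conditionally independent copy of $U$ given all $a_i$ and $Ua_i$. Off that span, $U$ and $U'$ are independent uniform frames in a space of dimension $n-v$. Hence
$$\mathbb E\big[\|(I-U'U'^T)U\|_F^2\mid v\big]=(D'-v)\Big(1-\frac{D'-v}{n-v}\Big)\ge\frac{D'}4.$$

Put $R=\sqrt{d/j}$ and $\delta=\mathbb E_{a\sim\lambda}\,\mathrm{dist}(Ua,\mathrm{range}\,U')$. Each distance is at most $R$ and the mean squared distance is at least $R^2/4$, so $\mathbb E\delta\ge R/4$. Also $\delta\le W_1(U_\#\lambda,U'_\#\lambda)$.

A successful estimator is within $\varepsilon\sqrt d\le R/10$ of both distributions with probability at least $0.98$. This gives $\mathbb E\delta\le0.22R$, a contradiction. Thus $N>KD/2\ge K(d/j)^j$. ∎

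**Corollary 1.** The set $\mathcal S_{t,\eta}$ shrinks as $t$ grows. So (a) implies (b) by Theorem 3, applied with accuracy $\varepsilon/C$ and a small enough noise level. Clearly (b) implies (c). Finally, (c) at accuracy $\varepsilon/6$ implies (a) by Theorem 4(1). ∎

## C Auxiliary Results

We use the following standard facts; see [BGL14, OV00] for (F1)–(F3).

**(F1)** The Gaussian $\mathcal N(x,tI)$ satisfies $\mathrm{LSI}(t)$, and the uniform law on $(\mathbb R/2\pi\mathbb Z)^d$ satisfies $\mathrm{LSI}(1)$. Let $\mu$ satisfy $\mathrm{LSI}(\kappa)$. Then:

- its $L$-Lipschitz images satisfy $\mathrm{LSI}(L^2\kappa)$, and $\mu_u$ satisfies $\mathrm{LSI}(\kappa+u)$;
- $\mathrm{Var}_\mu f\le\kappa\,\mathbb E_\mu\|\nabla f\|^2$ (Poincaré), and $W_2^2(q,\mu)\le2\kappa\,\mathrm{KL}(q\|\mu)$ (Talagrand);
- $\mu(|f-\mathbb E_\mu f|>s)\le2e^{-s^2/(2\kappa)}$ for 1-Lipschitz $f$.

**(F2)** We have $\frac d{du}\mathrm{KL}(q_u\|p_u)=-\frac12\mathrm{FI}(q_u\|p_u)$ and $\frac d{du}h(q_u)=\frac12\mathrm{FI}(q_u)$. On $\mathbb R^m$, $\mathrm{FI}(q_u)$ is nonincreasing in $u$ and at most $m/u$. Also $\mathrm{KL}(q_u\|p_u)\le W_2^2(q,p)/(2u)$. If $\mu$ satisfies $\mathrm{LSI}(\kappa)$, the first identity and (F1) give
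$$\mathrm{KL}(q_s\|\mu_s)\le\frac\kappa{\kappa+s}\mathrm{KL}(q\|\mu).\tag{10}$$

**(F3)** For Gaussian $\gamma$, the HWI inequality gives $\mathrm{KL}(P\|\gamma)\le\mathrm{KL}(Q\|\gamma)+W_2(P,Q)\sqrt{\mathrm{FI}(P\|\gamma)}$.

**(F4)** If $P=\mathbb E\,P^Z$, then $\mathbb E\,\mathrm{KL}(P^Z\|\gamma)=\mathrm{KL}(P\|\gamma)+\mathbb E\,\mathrm{KL}(P^Z\|P)$. The same identity holds for $\mathrm{FI}$, with $\gamma$ Gaussian or Lebesgue, because the score of $P$ is the conditional mean of the score of $P^Z$.

**(F5)** For a finite $\mathcal A\subset\mathbb R^n$ and $m\ge C\log(2|\mathcal A|)$, some linear $S:\mathbb R^n\to\mathbb R^m$ satisfies $\frac12\|a-a'\|\le\|Sa-Sa'\|\le\|a-a'\|$ on $\mathcal A$ (Johnson–Lindenstrauss). Lipschitz maps between subsets of Euclidean spaces extend with the same constant (Kirszbraun). Truncating the Hermite expansion of an $L$-Lipschitz map on $\mathbb R^M$ at degree $j$ has squared $L^2$ error at most $L^2M/(j+1)$.

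**Proposition 2.** Let $\mu$ on $\mathbb R^m$ satisfy $\mathrm{LSI}(1)$, and let $\alpha\in(0,1/2]$. There are $k,L_0\le\exp(\alpha^{-C})$ and an $L_0$-Lipschitz map $F:\mathbb R^{km}\to\mathbb R^m$ with $W_2(F_\#\mathcal N(0,I),\mu)<\alpha\sqrt m$.

**Proof.** It suffices to reach error $C\alpha\sqrt m$. Center $\mu$. The Poincaré inequality gives $\mathbb E\|x\|^2\le m$ and $\mathbb E\|x\|^4\le5m^2$. Since $(\|x\|-R)_+\le\|x\|^2/(4R)$, projecting onto the ball of radius $R=\sqrt m/\alpha$ moves $\mu$ by at most $\alpha\sqrt m$. Projection preserves $\mathrm{LSI}(1)$, so we assume that $\mu$ is supported in this ball.

**Step 1: a noise level.** Write $J(u)=\mathrm{FI}(\mu_u)$ and $s=\alpha^2/\lceil\alpha^{-4}\rceil\ge\alpha^6/2$. By (F2) and the pigeonhole principle, some $u\in[\alpha^2,2\alpha^2-s]$ satisfies
$$J(u)-J(u+s)\le\alpha^2m.\tag{11}$$

**Step 2: a smooth proxy.** Let $\gamma=\mathcal N(0,uI)$ and $\varphi=\log(\mu_u/\gamma)$. This function is smooth and convex, and $\|\nabla\varphi\|\le R/u\le b:=\sqrt m/\alpha^3$. Its Moreau envelope is
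$$\varphi_\delta(y)=\min_w\Big\{\varphi(w)+\frac{\|y-w\|^2}{2\delta}\Big\}=\sup_v\Big\{\langle v,y\rangle-\varphi^*(v)-\frac\delta2\|v\|^2\Big\}.$$
It satisfies $0\le\varphi-\varphi_\delta\le\delta b^2/2$ and $0\preceq\nabla^2\varphi_\delta\preceq I/\delta$. Take $\delta=\alpha^{28}$ and $\rho\propto e^{\varphi_\delta}\gamma$. Then $\mathrm{KL}(\rho\|\mu_u)\le\delta b^2/2$, and Talagrand's inequality gives
$$W_2(\rho,\mu_u)\le2\alpha^{11}\sqrt m.\tag{12}$$

The second formula shows that $\varphi_\delta$ is convex in $\delta\ge0$, with derivative $-\frac12\|\nabla\varphi_\delta\|^2$. Hence $\log\int e^{\varphi_\delta}d\gamma$ is convex in $\delta$. Comparing its derivatives at $0$ and $\delta$ gives $\mathrm{FI}(\rho\|\gamma)\le\mathrm{FI}(\mu_u\|\gamma)$. Since $\mathrm{FI}(P\|\gamma)=\mathrm{FI}(P)-2m/u+\mathbb E_P\|y\|^2/u^2$, (12) yields
$$\mathrm{FI}(\rho)\le J(u)+C\alpha^2m.$$

**Step 3: Langevin dynamics for the proxy.** The drift $\nabla\log\rho$ is $\beta$-Lipschitz with $\beta=1/\delta$. Let $\nu^{y,T}$ be the law at time $T$ of
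$$dX_v=\nabla\log\rho(X_v)\,dv+\sqrt2\,dB_v,\qquad X_0=y.$$
The process $X_v+(1-v)(y'-y)$ starts at $y'$ and ends at $X_1$. Its drift differs from the Langevin drift by at most $(1+\beta)\|y-y'\|$. Girsanov's theorem gives $\mathrm{KL}(\nu^{y,1}\|\nu^{y',1})\le\beta^2\|y-y'\|^2$.

Let $y\sim\rho$. By stationarity and convexity, $\mathbb E\,\mathrm{KL}(\nu^{y,1}\|\rho)\le C\beta^2m$. Relative entropy dissipates at rate $\mathrm{FI}(\nu^{y,T}\|\rho)$. So some $T\in[1,1+\beta^2/\alpha^2]$ has $\mathbb E\,\mathrm{FI}(\nu^{y,T}\|\rho)\le C\alpha^2m$. Write $\nu^y=\nu^{y,T}$. Since $\rho=\mathbb E\,\nu^y$, (F4) gives
$$\mathbb E\,\mathrm{FI}(\nu^y)\le J(u)+C\alpha^2m.\tag{13}$$

**Step 4: the dynamics has reached $\mu$.** Put $V_v=-\log\mu_{u+v}$ and
$$f(v)=\mathbb E\,\mathrm{KL}\big((\nu^y)_v\|\mu_{u+v}\big)=\mathbb E_{\rho_v}V_v-\mathbb E\,h\big((\nu^y)_v\big).$$
We have $\|\nabla V_v(x)\|\le(\|x\|+R)/\alpha^2$, and convolution does not increase $W_2$. So (12) gives $|\mathbb E_{\rho_v}V_v-h(\mu_{u+v})|\le C\alpha^8m$ for $v\in\{0,s\}$. By (F2), (11) and (13),
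$$f(0)-f(s)\le C\alpha^8m-\frac s2J(u+s)+\frac s2\,\mathbb E\,\mathrm{FI}(\nu^y)\le Cs\alpha^2m.$$
On the other hand, (10) applied to $\mu_u$ gives $f(0)-f(s)\ge sf(0)/2$. Hence some $y$ has $\mathrm{KL}(\nu^y\|\mu_u)\le C\alpha^2m$. Talagrand's inequality and $W_2(\mu_u,\mu)\le\sqrt{um}$ give $W_2(\nu^y,\mu)\le C\alpha\sqrt m$.

**Step 5: a finite-dimensional latent.** Fix this $y$. Replace the Brownian path by its piecewise linear interpolation on $k$ equal subintervals of $[0,T]$. The normalized increments form a vector $z\sim\mathcal N(0,I_{km})$. Let $F(z)$ be the endpoint of the resulting ordinary differential equation.

By Grönwall's inequality, $F$ is $\sqrt{2T}e^{\beta T}$-Lipschitz. The two driving paths agree at time $T$ and differ by at most $\sqrt{mT/k}$ in $L^2$ at every time. Grönwall's inequality therefore also gives
$$\|F(z)-X_T\|_{L^2}\le\beta Te^{\beta T}\sqrt{2mT/k}.$$
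This is at most $\alpha\sqrt m$ for $k=\lceil2\beta^2T^3e^{2\beta T}/\alpha^2\rceil$. Both $\beta$ and $T$ are at most $\alpha^{-C}$, which gives the stated bounds. ∎
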